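# Deadbeat Synchronization of Sampled-Data Systems on Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact synchronization, in finitely many samples and by smooth feedback, of fully actuated kinematic agents on a connected matrix Lie group $\mathsf G$. The agents start close together and measure relative states. We prove two characterizations.

First, suppose that every agent must have full-rank influence on the final state. Then the agents can finish as early as gain-scheduled linear averaging, on every directed graph, if and only if each shares at least $\nu(\mathfrak g)-\dim\mathsf G$ real variables with its neighbours. Here $\nu(\mathfrak g)$ is the least dimension of an affine representation of the Lie algebra with a locally free orbit. The lower bound allows heterogeneous controllers with memory. No shared variable is needed exactly when $\mathsf G$ has a left-invariant flat affine structure, while $\mathsf{SO}(3)$ and $\mathsf{SE}(3)$ need exactly one.

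Second, suppose that the agents are identical and memoryless, share nothing, and use time-varying laws that commute with conjugation and preserve subgroups. Then they can be synchronized in finite time on every connected undirected graph if and only if $\mathsf G$ is solvable.

## 1 Introduction

When a plant can be discretized exactly, smooth sampled-data feedback can remove an error completely in finitely many steps. Such a response is called deadbeat. Invariant systems on matrix Lie groups can be discretized exactly, so it is natural to ask for deadbeat synchronization of attitudes, poses and unitary operators.

McCarthy and Nielsen [1] proposed a distributed controller for such systems. On a commutative group their closed loop is the linear consensus iteration in exponential coordinates, and on a complete graph it can be tuned to finish in one step. They pass to arbitrary groups using the Baker–Campbell–Hausdorff (BCH) formula, by which commutativity holds to first order. This preserves exponential stability, but it does not preserve deadbeat performance (Remark 1). We ask on which groups, and at what cost, the exact linear theory can be recovered.

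In $\mathbb R^m$, finite-time averaging is achieved by scheduling the gains [4], [5], or by storing past values [6]. On distance-regular graphs, a number of steps equal to the diameter suffices [5]. Sufficient conditions for deadbeat synchronization of coupled observers appear in [7], and continuous-time, finite-time consensus on manifolds is treated in [8]. The sequels [2], [3] to [1] exploit nilpotency and solvability to obtain global stability results. Auxiliary variables that evolve in an ambient vector space were used for synchronization in [9], [10]. To our knowledge, it was not known how many such variables are necessary, or on which groups deadbeat synchronization is impossible without them.

We give two answers, both local and both for smooth controllers.

- Theorem 1 finds the exact number of shared variables needed to match the time of linear averaging on all directed graphs, when every agent influences the outcome. The number is zero precisely for the groups with a left-invariant flat affine structure, a class studied by Milnor [11] and many others [12].
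- Theorem 2 allows any finite time. It concerns identical memoryless agents whose laws, like that of [1], commute with conjugation and preserve subgroups. For these, the criterion is solvability.

The main work is in the two converses. The first extracts a representation of the Lie algebra from an arbitrary deadbeat protocol. It draws on Abelson's use of ranks of derivatives to bound smooth communication [15], and on the principle of Leontief and Gorman that overlapping separability forces additivity [16], [17]. The second shows that, on suitable rings and on $\mathsf{SU}(2)$, no step of the closed loop has an identically vanishing Jacobian determinant.

### 1.1 Notation and Terminology

Throughout, $\mathsf G$ is a connected matrix Lie group of real dimension $m\ge1$, with real Lie algebra $\mathfrak g$. The principal logarithm is $\operatorname{Log}$, and smooth means $C^\infty$.

A graph is directed, with vertices $1,\dots,N$, neighbour sets $\mathcal N_i$, edge weights $w_{ij}\in(0,1]$ and Laplacian $L$, where $(Lx)_i=\sum_{j\in\mathcal N_i}w_{ij}(x_i-x_j)$. Agent $i$ observes the agents in $\mathcal N_i$. Weights equal $1$ unless otherwise stated. For a set $S$ of agents, $S^c$ is its complement, $x_S=(x_i)_{i\in S}$, and $d_S$ is the differential with respect to $x_S$.

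An **averaging schedule** of length $\tau$ is a list of nonzero real gains $K_0,\dots,K_{\tau-1}$ such that
$$\prod_{k=0}^{\tau-1}\Big(I-\frac{L}{K_k}\Big)=\frac1N\mathbf 1\mathbf 1^\top .$$
On a connected undirected graph, the distinct nonzero eigenvalues of $L$ form such a schedule, as one sees by diagonalizing $L$ [4].

## 2 Sampled-Data Deadbeat Synchronization Problem

As in [1], the agents are driftless and fully actuated, and are sampled synchronously with period $T>0$. Their exact discretization is
$$X_i^+=X_i\exp(T\Omega_i),\qquad X_i\in\mathsf G,\quad\Omega_i\in\mathfrak g .$$
The errors are $E_{ij}=X_i^{-1}X_j$. Near the synchronized state, the controller of [1] is
$$\Omega_i=\frac1{KT}\operatorname{Log}\prod_{j\in\mathcal N_i}E_{ij}^{w_{ij}}. \tag{1}$$

**Remark 1.** Take the complete graph with $N=K=3$, and multiply in increasing order of $j$. If $(X_1,X_2,X_3)=(I,e^a,e^b)$, then the BCH formula gives $\operatorname{Log}E_{12}^+=-\frac13[a,b]$ up to terms of order three. Thus one-step synchronization fails arbitrarily close to the identity on every noncommutative group.

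### 2.1 Protocols

In a **protocol with $q$ shared variables**, agent $i$ holds $\eta_i[k]\in\mathbb R^q$, with $\eta_i[0]=0$. At time $k$ it reads $E_{ij}[k]$ and $\eta_j[k]$ for $j\in\mathcal N_i$. It then chooses $\Omega_i[k]$ and $\eta_i[k+1]$ as smooth functions of everything it has read so far. These functions may depend on $i$, on $k$ and on the whole graph. They need only be defined near the readings produced by a synchronized initial state.

The protocol is **deadbeat at time $\tau$** if, whenever the initial errors are sufficiently close to $I$,
$$X_1[\tau]=\dots=X_N[\tau]=:F(X_1[0],\dots,X_N[0]).$$
The outcome map $F$ is smooth. Because only relative states are measured,
$$F(gX_1,\dots,gX_N)=gF(X_1,\dots,X_N),\qquad g\in\mathsf G. \tag{2}$$
A deadbeat protocol is **leaderless** if each partial differential $\partial_iF$ is invertible at $(I,\dots,I)$. Some such condition is needed, since otherwise the agents could simply copy a designated leader.

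### 2.2 Main Results

An **affine representation** of $\mathfrak g$ on $\mathbb R^r$ is a Lie algebra homomorphism of the form
$$\xi\mapsto\begin{bmatrix}R_\xi&c(\xi)\\0&0\end{bmatrix},\qquad R_\xi\in\mathbb R^{r\times r},\quad c(\xi)\in\mathbb R^r .$$
Call it **free** if $c$ is injective, that is, if the orbit of the origin is locally free. Let $\nu(\mathfrak g)$ be the least dimension $r$ of a free affine representation.

**Theorem 1.** *For each integer $q\ge0$, the following are equivalent.*

- *(a) $m+q\ge\nu(\mathfrak g)$.*
- *(b) There are a chart of $\mathsf G\times\mathbb R^q$ at $(I,0)$ and a smooth memoryless law with $q$ shared variables, common to all agents, whose closed loop in this chart is*
$$y^+=\big((I-L/K)\otimes I_{m+q}\big)y \tag{3}$$
*for every weighted graph and every gain $K\neq0$.*
- *(c) On every graph with an averaging schedule of length $\tau$, some leaderless protocol with $q$ shared variables is deadbeat at time $\tau$.*
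- *(d) On the directed graph $\mathcal G_{m+q}$ of Section 5.3, some leaderless protocol with $q$ shared variables is deadbeat at time $2$.*

*If $q=0$, the graph in (d) may be replaced by the undirected, ten-vertex Petersen graph.*

**Remark 2.** The deadline in (c) matters when agents may play different roles. They can run (1) with $K=N$ for $\tau$ steps, after which everyone has influenced agent $1$. They can then copy agent $1$ along shortest paths. This protocol is leaderless and deadbeat at time $2\tau$ on any group.

Identical agents cannot designate one of their number in this way. Consider the ring with vertices $i\in\mathbb Z/N$ and $\mathcal N_i=\{i-1,i+1\}$. Call a protocol on the ring **intrinsic** if $q=0$ and
$$T\Omega_i[k]=f_k\big(\operatorname{Log}E_{i,i-1}[k],\ \operatorname{Log}E_{i,i+1}[k]\big),$$
where each smooth map $f_k$ has two properties:

- $f_k(\operatorname{Ad}_ga,\operatorname{Ad}_gb)=\operatorname{Ad}_gf_k(a,b)$ for $g\in\mathsf G$;
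- $f_k(a,b)$ lies in the Lie subalgebra generated by $a$ and $b$.

Every law assembled from group products, real powers, logarithms, exponentials, and real linear combinations and brackets in $\mathfrak g$ has these properties. In particular, so does (1), with the predecessor's factor first and any sequence of gains.

**Theorem 2.** *The following are equivalent.*

- *(a) $\mathfrak g$ is solvable.*
- *(b) On every connected undirected graph, some finite sequence of gains makes (1) deadbeat, for every order of multiplication.*
- *(c) For some $N\ge25$ coprime to $6$, some intrinsic protocol on the ring of $N$ agents is deadbeat at some time.*

*If $\mathfrak g$ has derived length $d$ and $L$ has $s$ distinct nonzero eigenvalues, then $ds$ steps suffice in (b).*

Theorem 1 is proved in Sections 4 and 5, and Theorem 2 in Section 6.

## 3 Preliminaries

### 3.1 Affine Representations

Linear maps $R$ and $c$ define an affine representation exactly when
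$$R_{[\xi,\xi']}=[R_\xi,R_{\xi'}],\qquad c([\xi,\xi'])=R_\xi c(\xi')-R_{\xi'}c(\xi). \tag{4}$$
Left multiplication on the ambient matrix space, with $c(\xi)=\xi$, is free. Hence $m\le\nu(\mathfrak g)<\infty$. The equality $\nu(\mathfrak g)=m$ holds if and only if $\mathsf G$ has a left-invariant flat torsion-free connection [12].

The next fact is due to Helmstetter [13]. We use it only in the examples.

**Lemma 1.** *If $[\mathfrak g,\mathfrak g]=\mathfrak g$, then $\nu(\mathfrak g)>m$.*

*Proof.* Suppose that $c$ is bijective, and consider the polynomial $D(y)=\det(\xi\mapsto R_\xi y+c(\xi))$. The action of the simply connected group of $\mathfrak g$ multiplies $D$ by a character, which is trivial because $[\mathfrak g,\mathfrak g]=\mathfrak g$. The orbit of the origin is open, so $D$ is the nonzero constant $D(0)$. But a Levi subalgebra of $\mathfrak g$ is nonzero and, by Whitehead's lemma, has a fixed point. There $D$ vanishes. ∎

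### 3.2 Ranks of the Outcome Map

Let $F$ be the outcome map of a leaderless protocol, with components $F^1,\dots,F^m$ in a chart. A *box* is a product $U=\prod U_i$ of nonempty connected open sets on which these components are defined and every $\partial_iF$ is invertible.

For nonempty $S$, for $B\subseteq S^c$ and for $x\in U$, define a subspace of $T^*_{x_S}\mathsf G^S$ by
$$C_x(S|B)=\operatorname{span}\{d_SF^\alpha(y):\ 1\le\alpha\le m,\ y\in U,\ y_i=x_i\text{ for }i\notin B\}.$$
It records what can be learned about $x_S$ from $F$ by varying the states in $B$. Put
$$e(S|B)=\max_{x\in U}\dim C_x(S|B),\qquad\rho(S)=e(S|S^c).$$
Then $e(S|\emptyset)=m$, and $e(S|B)$ is nondecreasing in $B$. The space $C_x(S|S^c)$ depends only on $x_S$.

Shrinking $U$ cannot increase these finitely many integers. We fix a box that minimizes their sum, so that every smaller box gives the same values. The set on which a given maximum is attained is open, by continuity. It is dense, because it meets every smaller box. Let $U^\circ$ be the open dense set on which all the maxima are attained.

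**Lemma 2.** *For every nonempty $S$ and every integer $r\ge1$, there is a set $B\subseteq S^c$ with $|B|\le r$ and $e(S|B)\ge\min\{\rho(S),r+1\}$.*

*Proof.* Suppose that $e(S|B\cup\{j\})=e(S|B)$ for all $j\notin S\cup B$. On a box $U'\subset U^\circ$ we then have $C_x(S|B)=C_x(S|B\cup\{j\})$, and the right side does not depend on $x_j$. Changing one coordinate at a time shows that, on $U'$, the space $C_x(S|B)$ depends only on $x_S$. It contains each $d_SF^\alpha(x)$. Computing $\rho(S)$ on $U'$ therefore gives $\rho(S)=e(S|B)$.

Consequently, as long as $e(S|B)<\rho(S)$, adding a suitable agent to $B$ increases $e(S|B)$. Start from $B=\emptyset$ and do this at most $r$ times. ∎

## 4 Exact Linearization

We first prove (a)⇒(b)⇒(c) in Theorem 1. The construction uses the lifting idea of [9], [10], with the group element serving as $m$ of the lifted coordinates.

Assume (a). After adding trivial summands, we have a free affine representation on $\mathbb R^{m+q}$. Exponentiating it gives affine maps $y\mapsto X\cdot y$, with $(XY)\cdot y=X\cdot(Y\cdot y)$ for $X,Y$ near $I$. Let $\iota$ map $\mathbb R^q$ linearly onto a complement of $c(\mathfrak g)$, and set
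$$\psi(X,\eta)=X\cdot\iota\eta .$$
Its differential at $(I,0)$ is the invertible map $(\xi,\eta)\mapsto c(\xi)+\iota\eta$, so $\psi$ is a chart. Define the law by
$$\big(\exp(T\Omega_i),\eta_i^+\big)=\psi^{-1}\Big(\psi(I,\eta_i)+\frac1K\sum_{j\in\mathcal N_i}w_{ij}\big(\psi(E_{ij},\eta_j)-\psi(I,\eta_i)\big)\Big). \tag{5}$$

Put $y_i=\psi(X_i,\eta_i)$. The argument of $\psi^{-1}$ in (5) is an affine combination, and the action of $X_i$ preserves affine combinations. Since $X_i\cdot\psi(E_{ij},\eta_j)=y_j$, we obtain
$$y_i^+=X_i\cdot\psi\big(\exp(T\Omega_i),\eta_i^+\big)=y_i+\frac1K\sum_{j\in\mathcal N_i}w_{ij}(y_j-y_i).$$
This is (3), so (b) holds.

Now assume (b), with chart $\psi$, and apply an averaging schedule. By left invariance we may suppose that the initial states are near $I$. For small initial errors, the first $\tau$ iterates stay in the chart, and every agent ends at
$$\psi^{-1}\Big(\frac1N\sum_j\psi(X_j[0],0)\Big).$$
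Thus $\partial_jF=I/N$ at the synchronized state, which proves (c).

## 5 Necessity of Shared Variables

### 5.1 From Bounded Ranks to a Representation

We keep the notation of Section 3.2.

**Lemma 3.** *Let $S_0=\{a\},S_1,S_2,S_3$ be disjoint nonempty sets with union $S$, and let $B=S^c$. Suppose that $e(S_i|B)\ge\kappa$ for $i=1,2,3$, and that $\rho(S')\le\kappa$ for every nonempty union $S'$ of these four sets. Then $\nu(\mathfrak g)\le\kappa$.*

*Proof.* In this proof, $x_i$ stands for $x_{S_i}$.

*Step 1: a complete set of functions.* Fix $x^*\in U^\circ$. The space $C_{x^*}(S|B)$ has dimension at most $\kappa$ and projects onto each $C_{x^*}(S_i|B)$. So its dimension is $\kappa$, and for $i=1,2,3$ the projection is an isomorphism.

Choose $\kappa$ functions $\phi^l(x_S)=F^{\alpha_l}(x_S,y^l_B)$ whose differentials at $x^*_S$ form a basis of $C_{x^*}(S|B)$. Write $A_i=d_{S_i}\phi$. We work on a product neighbourhood of $x_S^*$ on which $A_1,A_2,A_3$ have rank $\kappa$.

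Let $S'$ be a union that includes one of $S_1,S_2,S_3$. The $\kappa$ independent rows of $d_{S'}\phi$ lie in $C_x(S'|S'^c)$, whose dimension is at most $\kappa$. Hence
$$\text{the row space of }d_{S'}\phi\text{ equals }C_x(S'|S'^c)\text{, and depends only on }x_{S'}. \tag{6}$$
Taking $S'=S$ shows that the rows of $\partial_aF$ are combinations of the rows of $A_0$. Thus $A_0$ is injective.

*Step 2: separation of variables.* By (6), for $i=1,2,3$ we can write $A_i=\Lambda_i(x)\tilde A_i(x_i)$. Here $\tilde A_i$ is $A_i$ with the other variables frozen at $x^*$, and $\Lambda_i$ is smooth and invertible.

For $j\ne i$, the rows of $[\tilde A_i\ \ \Lambda_i^{-1}A_j]$ form the unique basis of the row space of $[A_i\ \ A_j]$ whose first block is $\tilde A_i$. By (6), $\Lambda_i^{-1}A_j$ therefore depends only on $(x_i,x_j)$. If $j\neq0$, the same follows for $\Lambda_i^{-1}\Lambda_j$.

For $i=1,2$, let $M_i(x_i)$ be the value of $\Lambda_3^{-1}\Lambda_i$ at $x_3=x_3^*$. Since $\Lambda_1^{-1}\Lambda_2$ does not depend on $x_3$, it equals $M_1^{-1}M_2$. So we may define
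$$\Lambda=\Lambda_1M_1^{-1}=\Lambda_2M_2^{-1},\qquad\omega_j=\Lambda^{-1}A_j .$$
The first expression for $\Lambda$ shows that $\omega_j$ depends only on $(x_1,x_j)$. The second shows that it depends only on $(x_2,x_j)$. Therefore $\omega_j$ is an $\mathbb R^\kappa$-valued one-form in $x_j$ alone, and
$$\theta:=\Lambda^{-1}d\phi=\omega_0+\omega_1+\omega_2+\omega_3 .$$
At each point, $\omega_0$ is injective and $\omega_1,\omega_2,\omega_3$ are surjective.

*Step 3: $\omega_0$ is closed.* The form $d\theta=d(\Lambda^{-1})\wedge d\phi$ vanishes on pairs of vectors in $\ker\theta$. Let $u,v$ be tangent to the factor $x_0$. Choose $u'$ tangent to the factor $x_1$, and $v'$ tangent to the factor $x_2$, so that $u+u'$ and $v+v'$ lie in $\ker\theta$. Then
$$0=d\theta(u+u',v+v')=d\omega_0(u,v).$$

*Step 4: the group acts linearly on $\theta$.* For $\xi\in\mathfrak g$, let $\hat\xi$ be the vector field that generates left multiplication by $\exp(t\xi)$ on $\mathsf G^S$, and let $\mathcal L_\xi$ be its Lie derivative. These fields satisfy $[\hat\xi,\hat\xi']=-\widehat{[\xi,\xi']}$.

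By (2),
$$F(e^{t\xi}x_S,\,y_B)=e^{t\xi}F(x_S,\,e^{-t\xi}y_B).$$
For small $t$, the differentials in $x_S$ of the components of the right side lie in the fixed space $C_x(S|B)$. Differentiating at $t=0$ shows that $\mathcal L_\xi\,d\phi^l\in C_x(S|B)$. By (6), $\mathcal L_\xi\theta=R_\xi(x)\theta$ for a matrix function $R_\xi$ that is linear in $\xi$.

Separating the four factors gives $\mathcal L_\xi\omega_j=R_\xi\omega_j$. Since $\omega_1$ is surjective, $R_\xi$ depends only on $x_1$. Likewise it depends only on $x_2$. Thus $R_\xi$ is constant.

*Step 5: the representation.* We have $\mathcal L_\xi\mathcal L_{\xi'}\omega_1=R_{\xi'}R_\xi\omega_1$. Antisymmetrizing gives the first identity in (4).

Define $c(\xi)=\omega_0(\hat\xi)$, evaluated at $x_0^*$. This map is injective. At $x_0^*$,
$$\hat\xi\big(\omega_0(\hat\xi')\big)=(\mathcal L_\xi\omega_0)(\hat\xi')+\omega_0([\hat\xi,\hat\xi'])=R_\xi c(\xi')-c([\xi,\xi']).$$
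The formula for the exterior derivative now gives
$$0=d\omega_0(\hat\xi,\hat\xi')=R_\xi c(\xi')-R_{\xi'}c(\xi)-c([\xi,\xi']).$$
This is the second identity in (4). So $(R,c)$ is a free affine representation on $\mathbb R^\kappa$. ∎

Different sets may have different ranks. The next lemma finds sets of equal rank that satisfy the hypotheses of Lemma 3.

**Lemma 4.** *Let $r\ge1$, and let $A$ be a set of $(8r+4)^r$ agents. If $\rho(S)\le r$ for all nonempty $S\subseteq A$, then $\nu(\mathfrak g)\le r$.*

*Proof.* For nonempty $A'\subseteq A$, let $\kappa(A')\in\{1,\dots,r\}$ be the largest value of $\rho$ on the nonempty subsets of $A'$. Split $A$ into $h=8r+4$ equal parts. If some part has smaller $\kappa$, pass to that part and split again. There can be at most $r-1$ such descents. We therefore reach a set $A'$ whose $h$ parts all have the value $\kappa:=\kappa(A')$.

In the $i$th part, choose $S_i$ with $\rho(S_i)=\kappa$. By Lemma 2, choose $B_i\subseteq S_i^c$ with $|B_i|\le r$ and $e(S_i|B_i)=\kappa$.

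Say that indices $i$ and $j$ conflict if $B_i$ meets $S_j$ or $B_j$ meets $S_i$. Any $n$ indices contain at most $rn$ conflicting pairs, so one of them conflicts with at most $2r$ of the others. Since $h=4(2r+1)$, a greedy choice yields four indices without conflicts.

Relabel these indices $0,1,2,3$, and replace $S_0$ by one of its elements. The complement $B$ of the union of the four sets contains $B_1,B_2,B_3$, so $e(S_i|B)\ge\kappa$ for $i=1,2,3$. Every union of the four sets lies in $A'$, and so has $\rho\le\kappa$. Lemma 3 applies. ∎

### 5.2 The Petersen Graph

The nonzero Laplacian eigenvalues of the Petersen graph are $2$ and $5$. It therefore has an averaging schedule of length two.

**Proposition 1.** *If a leaderless protocol with $q=0$ is deadbeat at time $2$ on the Petersen graph, then $\nu(\mathfrak g)=m$.*

*Proof.* Put $Q_{ab}=(\partial_aF)^{-1}\partial_bF$, so that $Q_{ab}Q_{bc}=Q_{ac}$. Let a vertex $j$ have neighbours $i,a,b$. The graph has girth five, so $F=X_i[2]$ depends on the initial states of $a$ and $b$ only through $X_j[1]$. All the differentials involved are $m\times m$, so the chain rule gives
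$$Q_{ab}=(\partial_aX_j[1])^{-1}\partial_bX_j[1].$$
Thus $Q_{ab}$ depends only on the initial states of $j$ and its neighbours.

Fix a vertex $v$. The vertices at distance two from $v$ form a hexagon $h_1,\dots,h_6$. With indices modulo six,
$$\mathcal N_{h_t}=\{h_{t-1},h_{t+1},n_t\},$$
where $n_t=n_{t+3}$ are the neighbours of $v$. If $a$ and $b$ lie in one of these triples, then $Q_{ab}$ does not depend on $x_v$.

The triples cover all vertices other than $v$, and the $t$th meets both the $(t+2)$th and the $(t+3)$th. By the product rule for $Q$, the matrix $Q_{ab}$ is independent of $x_v$ for all $a,b\ne v$.

Hence, for every nonempty $S$, the row space of $d_SF$ depends only on $x_S$, and $\rho(S)=m$. Apply Lemma 3 to four single agents, with $\kappa=m$. ∎

### 5.3 A Graph for Any Number of Shared Variables

Let $r=m+q$, $M=(8r+4)^r$ and $n=r+2+(r+1)2^M$. The agents of $\mathcal G_r$ are the pairs $(a,b)$ with $0\le a,b<n$. *Row $a$* consists of the agents whose first index is $a$.

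Call the indices $0,\dots,r+1$ *plain* and the others *special*. Label the special indices bijectively by the pairs $(C,\beta)$, where $C\subseteq\{0,\dots,M-1\}$ and $1\le\beta\le r+1$. If $a$ has label $(C,\beta)$ and $c\in C$, let $\pi_{a,c}$ be the transposition of $0$ and $\beta$. In all other cases, let $\pi_{a,c}$ be the identity. Give agent $(a,b)$ the list
$$\Gamma(a,b)=\{(\pi_{a,c}(b),c):0\le c<n\}.$$
Its neighbours are the members of this list other than itself. If $\Gamma$ also denotes the zero-one matrix of the lists, then $L=nI-\Gamma$.

This is a modified de Bruijn graph. The following proof shows that it defines a central groupoid in the sense of [18].

**Lemma 5.** *The gains $K_0=K_1=n$ form an averaging schedule for $\mathcal G_r$.*

*Proof.* Since $I-L/n=\Gamma/n$ and $N=n^2$, we must show that $\Gamma^2=\mathbf 1\mathbf 1^\top$. Equivalently, the lists of the members of $\Gamma(a,b)$ must partition the agents.

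If $b$ is special, then $\Gamma(a,b)$ is row $b$. The lists of that row form a partition because each $\pi_{b,c}$ is a bijection. If $b$ is plain, then the member of $\Gamma(a,b)$ with second index $c$ has a plain first index, so its list is row $c$. ∎

**Proposition 2.** *If a leaderless protocol with $q$ shared variables is deadbeat at time $2$ on $\mathcal G_r$, then $\nu(\mathfrak g)\le r$.*

*Proof.* Let $A=\{(0,c):c<M\}$, and take a nonempty subset $S=\{0\}\times C$. Fix $\beta\in\{1,\dots,r+1\}$, and let $a$ have label $(C,\beta)$.

The list of agent $i=(a,a)$ is row $a$, which is disjoint from $S$. In that row, only the agent $j=(a,\beta)$ observes members of $S$. Its list is $S\cup\{(\beta,c):c\notin C\}$. Put
$$D_\beta=\{j\}\cup\{(\beta,c):c\notin C\}.$$
Since $F=X_i[2]$, there is a smooth factorization
$$F(x)=\tilde F_\beta\big(s_\beta(x_S,x_{D_\beta}),\ x_{S^c}\big),\qquad s_\beta=(X_j[1],\eta_j[1])\in\mathsf G\times\mathbb R^q. \tag{7}$$

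Take $B$ from Lemma 2. The $r+1$ sets $D_\beta$ are pairwise disjoint and $|B|\le r$, so some $D_\beta$ is disjoint from $B$. For this $\beta$, equation (7) places $C_x(S|B)$ inside the row space of $d_Ss_\beta(x_S,x_{D_\beta})$. That space has dimension at most $r$. Therefore $\min\{\rho(S),r+1\}\le r$, that is, $\rho(S)\le r$. Lemma 4 completes the proof. ∎

*Proof of Theorem 1.* Section 4 gives (a)⇒(b)⇒(c). Lemma 5 gives (c)⇒(d), and Proposition 2 gives (d)⇒(a). For $q=0$, Section 5.2 gives the last two implications with the Petersen graph in place of $\mathcal G_m$. ∎

## 6 Identical Agents and Solvable Groups

The converse in Theorem 2 rests on the following lemma. A *formal law* on $\mathfrak{su}(2)$ is an $\operatorname{Ad}$-equivariant formal power series $f(a,b)$ with values in $\mathfrak{su}(2)$. It defines a formal closed-loop map on the ring, which fixes $(I,\dots,I)$.

**Lemma 6.** *Let $N\ge25$ be coprime to $6$. For every formal law on $\mathfrak{su}(2)$, the Jacobian determinant of the closed-loop map on the ring of $N$ agents is a nonzero formal power series.*

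*Proof.* The computation is given in the Appendix. ∎

*Proof of Theorem 2.* (a)⇒(b). We combine the schedule of [4] with a quotient-by-quotient argument of the kind used in [2], [3]. Let $\mathfrak g_0=\mathfrak g$ and $\mathfrak g_{l+1}=[\mathfrak g_l,\mathfrak g_l]$, so that $\mathfrak g_d=0$.

Suppose that at some instant $X_i=g\exp x_i$, where $g\in\mathsf G$ and all the $x_i\in\mathfrak g_l$ are small. By the BCH formula, (1) keeps every $x_i$ in $\mathfrak g_l$. For every order of multiplication, it gives
$$x^+\equiv\big((I-L/K)\otimes I\big)x\pmod{\mathfrak g_{l+1}} .$$
After the averaging schedule of length $s$, the $x_i$ agree modulo $\mathfrak g_{l+1}$. Then $\operatorname{Log}(X_1^{-1}X_i)\in\mathfrak g_{l+1}$, so the supposition holds for $l+1$. Running the schedule $d$ times synchronizes the agents.

(b)⇒(c). The controller (1), with the predecessor's factor first, is intrinsic.

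(c)⇒(a). Suppose that $\mathfrak g$ is not solvable. Its Levi subalgebra then contains a subalgebra $\mathfrak s$ isomorphic to $\mathfrak{su}(2)$ or $\mathfrak{sl}(2,\mathbb R)$. Each $f_k$ restricts to an equivariant map $\mathfrak s\times\mathfrak s\to\mathfrak s$ near the origin, and the restricted protocol is deadbeat.

The complexification of $\mathfrak s$ is $\mathbb C^3$ with the cross product. By the first fundamental theorem for $\mathsf{SO}(3)$ [19], every equivariant polynomial map of two vectors has the form
$$g_1a+g_2b+g_3[a,b],$$
where the $g_l$ are polynomials in the three Killing products of $a$ and $b$. This expression is unique, so its coefficients are real for the Taylor terms of $f_k$. The same expressions therefore define formal laws on $\mathfrak{su}(2)$.

The deadbeat identity for the Taylor series passes to the complexification, and from there to $\mathfrak{su}(2)$. Thus a composite $\Phi_{\tau-1}\circ\dots\circ\Phi_0$ of formal closed-loop maps takes its values in the diagonal. Its Jacobian determinant is zero.

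On the other hand, let $\Psi$ be a formal map that fixes the origin and has $\det D\Psi\ne0$. Then $g\circ\Psi\neq0$ for every nonzero series $g$. To see this, take a counterexample $g$ of least order; its order is positive. Differentiating gives $(\nabla g\circ\Psi)D\Psi=0$. Power series form an integral domain, so every partial derivative of $g$ vanishes after composition with $\Psi$. One of them is a counterexample of lower order, which is impossible.

By the chain rule, a composite of formal maps with nonzero Jacobian determinants therefore has a nonzero Jacobian determinant. Together with Lemma 6, this is a contradiction. ∎

## 7 Examples

### 7.1 Attitude Synchronization on $\mathsf{SO}(3)$

Left multiplication on the quaternions gives a free affine representation of $\mathfrak{so}(3)$ on $\mathbb R^4$. By Lemma 1, $\nu=4$. Let $\tilde E_{ij}$ be the unit quaternion near $1$ that represents $E_{ij}$, and put $\lambda_i=1+\eta_i$. In law (5), agent $i$ computes
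$$h_i=\lambda_i+\frac1K\sum_{j\in\mathcal N_i}w_{ij}\big(\lambda_j\tilde E_{ij}-\lambda_i\big).$$
It then rotates by $h_i/|h_i|$ and sets $\lambda_i^+=|h_i|$. With this one scalar, identical agents synchronize a ring in $\lfloor N/2\rfloor$ steps, which is its diameter.

Without the scalar, Theorem 2 applies. On $\mathfrak{so}(3)$, the subalgebra condition follows from equivariance: independent vectors generate the whole algebra, and collinear vectors are fixed by the rotations about their axis. Thus, on a ring of $25$ identical memoryless agents, no sequence of smooth laws that are independent of the choice of body axes is ever deadbeat.

### 7.2 Other Groups

| $\mathsf G$ | $m$ | $\nu(\mathfrak g)$ | Shared variables in Theorem 1 | Solvable |
|---|---|---|---|---|
| Commutative | $m$ | $m$ | 0 | yes |
| $\mathsf{SE}(2)$ | 3 | 3 | 0 | yes |
| $\mathsf{GL}^+(n,\mathbb R)$, $n\ge2$ | $n^2$ | $n^2$ | 0 | no |
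| $\mathsf{SO}(3)$, $\mathsf{SU}(2)$ | 3 | 4 | 1 | no |
| $\mathsf{SE}(3)$ | 6 | 7 | 1 | no |
| $\mathsf{SL}(n,\mathbb R)$, $n\ge2$ | $n^2-1$ | $n^2$ | 1 | no |
| $\mathsf{SU}(3)$ | 8 | 12 | 4 | no |

The upper bounds come from the following actions:

- translations, for commutative groups;
- the action on position and heading, for $\mathsf{SE}(2)$;
- the action on a position and a quaternion, for $\mathsf{SE}(3)$;
- left multiplication on matrices, for $\mathsf{GL}^+$ and $\mathsf{SL}$;
- the action on two vectors of $\mathbb C^3$, for $\mathsf{SU}(3)$.

The lower bounds follow from $\nu\ge m$ and Lemma 1, except for $\mathsf{SU}(3)$. There every affine representation has a fixed point, and so is equivalent to a linear one. In dimension below $12$, it has at most one nontrivial summand, which is $\mathbb C^3$ or the adjoint representation. In either of these, every vector is annihilated by a nonzero element of $\mathfrak{su}(3)$.

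Neither of the two criteria implies the other. The group $\mathsf{GL}^+(2,\mathbb R)$ has $\nu=m$ and is not solvable. Benoist [14] constructed a nilpotent group with no left-invariant flat affine structure, for which $\nu>m$.

## 8 Future Research

The graph $\mathcal G_r$ is directed and very large. It would be useful to know whether small undirected graphs give the same threshold when $q>0$. Below the threshold, Theorem 1 and Remark 2 show that the deadline $\tau$ can fail while $2\tau$ is always attainable; the exact worst-case delay is open. Finally, Theorem 2 does not cover laws that single out body axes. We do not know whether such laws let identical memoryless agents on $\mathsf{SO}(3)$ achieve deadbeat synchronization on every connected undirected graph.

## Appendix

*Proof of Lemma 6.* We write $O(k)$ for terms of order at least $k$.

**Step 1: the closed loop to third order.** Represent the states by unit quaternions $X_j=\sqrt{1-|p_j|^2}+p_j$, with $p_j\in\mathbb R^3$. Put
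$$u=p_{j-1}-p_j,\qquad v=p_{j+1}-p_j,\qquad\epsilon_\pm=\operatorname{Im}E_{j,j\pm1}.$$
By the description of equivariant maps in Section 6,
$$X_j^+=\tilde\alpha X_{j-1}+\tilde\beta X_j+\tilde\gamma X_{j+1}+\tilde\delta\,X_j(\epsilon_-\times\epsilon_+).$$
The four coefficients are real series in the inner products of $\epsilon_-$ and $\epsilon_+$. Up to $O(4)$, these inner products are $|u|^2$, $\langle u,v\rangle$ and $|v|^2$. Let $\alpha,\beta,\gamma,\delta$ be the constant terms, so that $\alpha+\beta+\gamma=1$. Define
$$(Jp)_j=\alpha p_{j-1}+\beta p_j+\gamma p_{j+1}.$$

The quaternion $X_j(\epsilon_-\times\epsilon_+)$ is $O(2)$ and is orthogonal to $X_{j-1}$, $X_j$ and $X_{j+1}$. Since $\epsilon_-=u-p_j\times u+O(3)$ and $\epsilon_+=v-p_j\times v+O(3)$, its imaginary part is $u\times v+O(4)$. The condition $|X_j^+|=1$ then gives $\tilde\alpha+\tilde\beta+\tilde\gamma=1+V/2+O(4)$, where
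$$V=\alpha\beta|u|^2+\beta\gamma|v|^2+\alpha\gamma|u-v|^2=(J|p|^2)_j-|(Jp)_j|^2 .$$
Hence the closed loop is
$$\Phi(p)_j=(Jp)_j+\delta\,u\times v+\tfrac12V\,(Jp)_j+Pu+Qv+O(4). \tag{8}$$
Here $P=P_1|u|^2+P_2\langle u,v\rangle+P_3|v|^2$ has real coefficients, and $Q$ has the same form.

**Step 2: Fourier form.** On a sequence $(z^j)$ with $z^N=1$, the operators $u$, $v$ and $J$ act as multiplication by
$$\hat u(z)=z^{-1}-1,\qquad\hat v(z)=z-1,\qquad\hat J=1+\alpha\hat u+\gamma\hat v .$$
With $\ell(z)=2-z-z^{-1}$, we have $\hat u\hat v=\ell$ and $\hat u+\hat v=-\ell$.

If $J$ is invertible, the lemma is immediate. Otherwise $\hat J(\zeta)=0$ for some $\zeta\ne1$ with $\zeta^N=1$. Since $N$ is coprime to $6$, we have $\zeta^3\ne1$ and $\zeta^4\ne1$. Taking imaginary parts gives $\alpha=\gamma=1/\ell(\zeta)$. Thus $J$ is symmetric, and $\hat J=1-\alpha\ell$ vanishes only at $\zeta^{\pm1}$.

The cubic part of (8) takes three modes $A_lz_l^j$ to $\Theta(z_1,z_2;z_3)\langle A_1,A_2\rangle A_3(z_1z_2z_3)^j$, where the inner product is extended bilinearly and
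$$\Theta=\tfrac12\big(\hat J(z_1z_2)-\hat J(z_1)\hat J(z_2)\big)\hat J(z_3)+\hat P(z_1,z_2)\hat u(z_3)+\hat Q(z_1,z_2)\hat v(z_3),$$
$$\hat P(z_1,z_2)=P_1\hat u(z_1)\hat u(z_2)+\tfrac12P_2\big(\hat u(z_1)\hat v(z_2)+\hat v(z_1)\hat u(z_2)\big)+P_3\hat v(z_1)\hat v(z_2).$$
The function $\hat Q$ is defined in the same way.

The differential of $u\times v$ at the mode $A'z^j$ takes $A\omega^j$ to $\chi(\omega,z)(A\times A')(\omega z)^j$, where
$$\chi(\omega,z)=(\omega-1)(z-1)(z^{-1}-\omega^{-1}).$$

**Step 3: reduction to the kernel of $J$.** Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$. Consider the configuration
$$p_j=\sum_{k=1}^3t_k\big(z_k^j+z_k^{-j}\big)e_k,\qquad t_k\in\mathbb R,$$
where the $N$th roots of unity $z_k$ satisfy
$$z_k\notin\{1,\zeta^{\pm1},\zeta^{\pm2}\},\qquad z_kz_l^{\pm1}\notin\{1,\zeta^{\pm2}\}\quad(l<k). \tag{9}$$

Write $D\Phi(\varepsilon p)=J+\varepsilon D_1+\varepsilon^2D_2+\cdots$. Let $\Pi$ be the orthogonal projection onto $\ker J$, and let $J^\dagger$ be the pseudoinverse of $J$. By (9), $\Pi D_1\Pi=0$. The Schur complement on $\ker J$ is therefore $\varepsilon^2\Sigma+O(\varepsilon^3)$, where
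$$\Sigma=\Pi\big(D_2-D_1J^\dagger D_1\big)\Pi .$$
It suffices to choose $p$ so that $\Sigma$ is invertible.

Each term of $\Sigma$ multiplies the frequency by two of the numbers $z_k^{\pm1}$. By (9) and the oddness of $N$, a frequency $\zeta^{\pm1}$ returns to the set $\{\zeta,\zeta^{-1}\}$ only through a product $z_kz_k^{-1}$. So $\Sigma$ consists of two complex conjugate blocks. Using $(A\times e_k)\times e_k=\langle A,e_k\rangle e_k-A$, we find that its block on the modes $A\zeta^j$ is
$$A\mapsto\sum_{k=1}^3t_k^2\big(\sigma(z_k)A+\mu(z_k)\langle A,e_k\rangle e_k\big), \tag{10}$$
where
$$\sigma(z)=2\Theta(z,z^{-1};\zeta)+\delta^2\big(h(z)+h(z^{-1})\big),$$
$$\mu(z)=2\Theta(\zeta,z;z^{-1})+2\Theta(\zeta,z^{-1};z)-\delta^2\big(h(z)+h(z^{-1})\big),$$
$$h(z)=\frac{\chi(\zeta,z)\,\chi(\zeta z,z^{-1})}{\hat J(\zeta z)}=\frac{(\zeta-1)(\zeta-z)(\zeta z-1)(1-z)(\zeta z^2-1)}{\alpha\zeta z^2(\zeta^2z-1)} .$$
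The rational functions $\sigma$ and $\mu$ have poles of order at most two at $0$ and $\infty$, at most simple poles at $\zeta^{\pm2}$, and no other poles. Each is therefore identically zero or has at most six zeros.

**Step 4: $\sigma$ and $\mu$ do not both vanish identically.** Because $\zeta^3\ne1$ and $\zeta^4\ne1$, the function $h(z)$ has a pole at $\zeta^{-2}$, while $h(z^{-1})$ does not. Thus $\sigma\equiv0$ forces $\delta=0$.

Put $u_0=\hat u(\zeta)$ and $v_0=\hat v(\zeta)$. These numbers are linearly independent over $\mathbb R$. The identity $\sigma\equiv0$ now reads
$$\hat P(z,z^{-1})u_0+\hat Q(z,z^{-1})v_0\equiv0 .$$
Here $\hat P(z,z^{-1})=(P_1+P_3)\ell+\frac12P_2(\ell^2-2\ell)$, and similarly for $\hat Q$. It follows that $P_2=Q_2=0$, $P_3=-P_1$ and $Q_3=-Q_1$.

Using $\hat J(\zeta z)+\hat J(\zeta z^{-1})=(1-2\alpha)\ell$, we obtain
$$\tfrac12\mu=\tfrac12(1-2\alpha)\ell(1-\alpha\ell)+2\ell(P_1u_0-Q_1v_0)+(\ell^2-2\ell)(Q_1u_0-P_1v_0).$$
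Suppose that also $\mu\equiv0$. The coefficient of $\ell^2$ gives
$$Q_1u_0-P_1v_0=\tfrac12\alpha(1-2\alpha).$$
Its imaginary part gives $Q_1=-P_1$. Since $u_0+v_0=-1/\alpha$, it then gives $P_1/\alpha=\frac12\alpha(1-2\alpha)$. The coefficient of $\ell$ becomes
$$0=\tfrac12(1-2\alpha)-\frac{4P_1}{\alpha}=\tfrac12(1-2\alpha)(1-4\alpha).$$
Thus $\ell(\zeta)\in\{2,4\}$. This means that $\zeta^4=1$, a contradiction.

**Step 5: choice of the configuration.** Choose $z_1,z_2,z_3$ in turn, subject to (9). If $\sigma\not\equiv0$, also avoid the zeros of $\sigma$; otherwise avoid the zeros of $\mu$. Each choice excludes at most $5+12+6=23$ roots of unity, so it is possible when $N\ge25$.

The matrix (10) is diagonal, with entries
$$t_k^2\mu(z_k)+\sum_{l=1}^3t_l^2\sigma(z_l),\qquad k=1,2,3 .$$
In either case, each entry is a nonzero polynomial in $(t_1,t_2,t_3)$. Some real choice of the $t_k$ makes all three entries nonzero. Then $\Sigma$ is invertible, and $\det D\Phi$ is a nonzero series. ∎
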